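# Vanilla Policy Gradient: The Exact Sample Complexity Exponent under Weak Gradient Domination Is 19/8

Claude

*Autonomous unpublished manuscript*

## Abstract

Under weak gradient domination, the known sample complexities of policy gradient (PG) methods are $\tilde O(\varepsilon^{-3})$ for Vanilla-PG, $\tilde O(\varepsilon^{-5/2})$ with implicit gradient transport (N-PG-IGT), and $\tilde O(\varepsilon^{-2})$ with variance reduction. We determine where Vanilla-PG stands when the policy parameterization is smooth. First, we show that its last iterate, with a constant step-size and one trajectory per iteration, is $\varepsilon$-optimal in the policy class after $\tilde O(\varepsilon^{-19/8})$ trajectories. Second, we prove that the exponent $19/8$ is exact, even for Fisher-non-degenerate Cauchy policies, whose log-densities have bounded derivatives of all orders. For each $\varepsilon$, a single Markov decision process defeats every non-increasing step-size sequence, including adaptive ones. The obstruction is a cascade of traps that contain no critical point and are held together by the sampling noise. Finally, N-PG-IGT with its published parameters needs $\Omega(\varepsilon^{-5/2})$ trajectories, so in the worst case it is slower than tuned Vanilla-PG.

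## 1 Introduction

The simplest PG method, REINFORCE or Vanilla-PG (Williams, 1992), performs stochastic gradient ascent on the expected return $J(\theta)$. Although $J$ is not concave, global guarantees are available when the gradient norm dominates the optimality gap. Under this condition, Yuan et al. (2022) showed that $\tilde O(\varepsilon^{-3})$ trajectories suffice.

Fatkhullin et al. (2023) improved this bound by changing the algorithm. Their N-PG-IGT combines normalization, momentum and a look-ahead step, and reaches $\tilde O(\varepsilon^{-5/2})$. Their HARPG uses Hessian-vector products and reaches $\tilde O(\varepsilon^{-2})$.

This comparison leaves the position of Vanilla-PG unclear. N-PG-IGT is analyzed with a Lipschitz Hessian, whereas the bound for Vanilla-PG uses only a Lipschitz gradient. The Cauchy policy, which illustrates the assumptions of that paper, is much smoother than either analysis requires. Moreover, tuned Vanilla-PG does better than HARPG in the experiments reported there. This leads us to ask:

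> *How many trajectories does Vanilla-PG itself need on smooth policy classes? Can smoothness alone give it the rate of gradient transport, or that of variance reduction?*

We show that smoothness takes it past the first rate and not as far as the second.

| | Vanilla-PG | N-PG-IGT | HARPG |
|---|---|---|---|
| Earlier upper bound | $\tilde O(\varepsilon^{-3})$ | $\tilde O(\varepsilon^{-2.5})$ | $\tilde O(\varepsilon^{-2})$ |
| This paper | $\tilde\Theta(\varepsilon^{-2.375})$ | $\Omega(\varepsilon^{-2.5})$ with published parameters | |

*Table 1. Trajectories needed under weak gradient domination with no error floor.*

### 1.1 Summary of contributions

- We prove a dimension-free, high-probability, last-iterate bound of $\tilde O(\varepsilon^{-19/8})$ for Vanilla-PG. If domination holds only above a floor $b$, the bound becomes $\tilde O(\varepsilon^{-5/2}(b+\varepsilon)^{1/8})$ (Theorem 1).
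- We prove a matching lower bound for $b=0$ (Theorem 2). It holds on a Markov decision process (MDP), with the usual REINFORCE estimator as the only source of noise. It covers all non-increasing step-sizes and all averages of the iterates.
- We show that the exponent $5/2$ cannot be improved for the published parameters of N-PG-IGT (Proposition 3).

### 1.2 Related work

**Rates under gradient domination.** The $\varepsilon^{-3}$ bound for stochastic gradient descent (SGD) appears in Fatkhullin et al. (2022). It is still the rate listed for Vanilla-PG in the recent comparison of Cesani et al. (2026). Masiha et al. (2022) obtain $\varepsilon^{-5/2}$ with stochastic cubic Newton steps. The exponent $2$ is attained by HARPG, by accelerated natural PG (Mondal and Aggarwal, 2024), and by importance-weighted variance reduction (Cesani et al., 2026). The last paper also proves an $\Omega(\varepsilon^{-2})$ bound for all algorithms. Naskar et al. (2026) show that domination on all of $\mathbb R^d$ already puts every policy within the error floor. We therefore assume domination only on a superlevel set of $J$.

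**SGD under higher-order smoothness.** The closest analysis is that of Fang et al. (2019), who show that SGD finds a stationary point in $\tilde O(\varepsilon^{-7/2})$ steps if the Hessian is Lipschitz. We borrow their comparison with a local quadratic model, split by the sign of the Hessian. That idea accounts for the improvement from $3$ to $5/2$. To reach $19/8$, we work in a Hessian-dependent norm and use the nonnegativity of the optimality gap. Bounding a third derivative through nonnegativity is a classical device (Fefferman and Phong, 1978).

**Noise-induced drift.** Gradient noise is known to push SGD toward regions of low curvature (Blanc et al., 2020; Li et al., 2022). Our traps balance this force against the gradient. Their Lyapunov function uses a balancedness quantity of the kind studied by Du et al. (2018). Releasing groups of coordinates in a fixed order is familiar from the chains of Carmon et al. (2020).

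## 2 Preliminaries

### 2.1 Problem formulation

Consider an MDP with discount factor $\gamma\in(0,1)$, rewards $|r(s,a)|\le r_{\max}$, and policies $\pi_\theta$ with $\theta\in\mathbb R^d$. Let
$$J(\theta)=\mathbb E_{\pi_\theta}\Big[\sum_{t\ge0}\gamma^tr(s_t,a_t)\Big],\qquad J^*=\sup_\theta J(\theta),\qquad f=J^*-J .$$
As in Cesani et al. (2026), $J^*$ is the best return in the class.

### 2.2 Vanilla policy gradient

For a trajectory $\tau$ of length $H$, let
$$g(\tau,\theta)=\sum_{t=0}^{H-1}\Big(\sum_{h=t}^{H-1}\gamma^hr(s_h,a_h)\Big)\nabla\log\pi_\theta(a_t|s_t).$$
Vanilla-PG draws one trajectory $\tau_t$ from $\pi_{\theta_t}$ and sets
$$\theta_{t+1}=\theta_t+\alpha_t\,g(\tau_t,\theta_t).$$

## 3 Global Convergence Analysis

### 3.1 Assumptions

**Assumption 1 (regularity).** The map $\theta\mapsto\log\pi_\theta(a|s)$ is $C^4$. Its derivative of order $j\in\{1,2,3,4\}$ has norm at most $M_j$, uniformly in $\theta,s,a$.

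An example is the Cauchy policy with bounded features $\varphi$, under which $a=\varphi(s)^\top\theta+Z$ and $Z$ is standard Cauchy.

Under Assumption 1, the $j$-th derivative of the density of the first $h+1$ steps is at most $O((h+1)^j)$ times that density. Summing against $\gamma^h$ gives constants $L_1,L_2,L_3>0$ with $\|D^{j+1}J\|\le L_j$. With $\sigma=r_{\max}M_1/(1-\gamma)^2$, it also gives
$$\|g(\tau,\theta)\|\le\sigma,\qquad\|\nabla J(\theta)\|\le\sigma,\qquad\|\mathbb E\,g(\tau,\theta)-\nabla J(\theta)\|\le\sigma(H+1)\gamma^H.\tag{1}$$

**Assumption 2 (weak gradient domination).** There are $\kappa,\Delta>0$ and $b\ge0$ such that
$$\|\nabla J(\theta)\|\ge\kappa\,(f(\theta)-b)\quad\text{whenever }f(\theta)\le\Delta .$$

Suppose that on this set the Fisher matrix is at least $\mu_FI$ and the transfer error is at most $\varepsilon_{\rm bias}$. Then Assumption 2 holds with $\kappa=\mu_F/M_1$ and $b=\sqrt{\varepsilon_{\rm bias}}/(1-\gamma)$ (Ding et al., 2022; Fatkhullin et al., 2023).

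### 3.2 Convergence analysis of Vanilla-PG

**Theorem 1.** *There is an absolute constant $c>0$ with the following property. Let Assumptions 1 and 2 hold, and let $\max\{f(\theta_0),b\}+\varepsilon\le\Delta$. For $\delta\in(0,1)$ and $T\ge1$, set $\iota=\log(eT/\delta)$ and*
$$M=\min\{L_2,\ L_3^{3/4}(b+\varepsilon)^{1/4}\},\quad D=\frac c\iota\min\Big\{\varepsilon,\sqrt{\frac{(\kappa\varepsilon)^3}{M}}\Big\},\quad\alpha=\min\Big\{\frac1{L_1},\frac{cD}{\iota^2\sigma^2}\Big\}.$$
*Run Vanilla-PG with $\alpha_t=\alpha$ and a horizon satisfying $\sigma(H+1)\gamma^H\le c\kappa\varepsilon/\iota$. If $T\ge800/(\alpha\kappa^2\varepsilon)$, then $J^*-J(\theta_T)\le b+\varepsilon$ with probability at least $1-\delta$.*

The resulting number of trajectories is
$$\tilde O\Big(\frac{L_1}{\kappa^2\varepsilon}+\frac{\sigma^2}{\kappa^2\varepsilon^2}+\frac{\sigma^2L_3^{3/8}(b+\varepsilon)^{1/8}}{\kappa^{7/2}\varepsilon^{5/2}}\Big),$$
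which is $\tilde O(\varepsilon^{-19/8})$ for $b\le\varepsilon$.

The proof remains valid if $J^*$ is any upper bound on $J$, such as the optimum over all policies. If $J$ only has an $L_2$-Lipschitz Hessian, it applies with $M=L_2$. Thus Vanilla-PG already attains $\tilde O(\varepsilon^{-5/2})$ under the regularity assumed for N-PG-IGT.

### 3.3 A matching lower bound

**Theorem 2.** *Let $\varepsilon$ be sufficiently small and $n=\lceil\log^3(1/\varepsilon)\rceil$. There are an MDP with finitely many states, real actions, $\gamma=1/2$ and $r_{\max}\le1$, and a Cauchy policy class with $\|\varphi\|\le1$ and $d\le n^2$, such that:*

1. *The Fisher matrix is at least $I/(16n^2)$ everywhere. Assumption 2 holds with $b=0$, $\kappa=n^{-2}$ and some $\Delta\ge f(0)+\varepsilon$.*
2. *Run Vanilla-PG from $\theta_0=0$ with $H\ge7$ and any step-sizes $1\ge\alpha_0\ge\alpha_1\ge\dots\ge0$, where $\alpha_t$ may depend on $\tau_0,\dots,\tau_{t-1}$. With probability at least $1-\varepsilon$, we have $J^*-J(\theta)>\varepsilon$ for every $\theta$ in the convex hull of*
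$$\{\theta_t:\ t\le\varepsilon^{-19/8}\log^{-C}(1/\varepsilon)\}.$$

*Here $C$ is an absolute constant.*

On these instances, $\sigma$ and $L_1,L_2,L_3$ are bounded by absolute constants and $1/\kappa$ is polylogarithmic. Theorems 1 and 2 therefore match up to logarithmic factors, which we have not optimized. In particular, bounded derivatives beyond the fourth do not improve the exponent.

### 3.4 Comparison with N-PG-IGT

N-PG-IGT evaluates a stochastic gradient $g_t$ at a look-ahead point and updates
$$d_t=(1-\eta_t)d_{t-1}+\eta_tg_t,\qquad\theta_{t+1}=\theta_t+\alpha_t\,d_t/\|d_t\|.$$
The published parameters are $\eta_t=(2/(t+2))^{4/5}$ and $\alpha_t=a/(t+2)$ for a constant $a$. We initialize with $d_0=g_0$.

**Proposition 3.** *For each $a>0$ there is $c_a>0$ with the following property. For small $\varepsilon$ and every $T\le c_a\varepsilon^{-5/2}$, there is a one-parameter Cauchy instance on which N-PG-IGT, started at $0$, has $J^*-J(\theta_T)>\varepsilon$ with probability at least $1/3$. The instance satisfies Assumption 2 with $b=0$, $\kappa=1/2$ and $\Delta=f(0)+\varepsilon$.*

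## 4 Concluding Remarks

For smooth policies under weak gradient domination, the worst-case exponent of Vanilla-PG is $19/8$.

Theorem 2 concerns domination relative to the best policy in the class. We do not claim it under the stronger hypothesis of zero transfer error. It also does not cover mini-batches or cyclic step-sizes, and it does not show that the dependence on $b$ in Theorem 1 is sharp. Whether a cyclic schedule, or a retuned N-PG-IGT, can go below $19/8$ is open.

## References

- Banach, S. (1938). Über homogene Polynome in $(L^2)$. *Studia Math.*
- Blanc, G., Gupta, N., Valiant, G., Valiant, P. (2020). Implicit regularization for deep neural networks driven by an Ornstein–Uhlenbeck like process. *COLT*.
- Carmon, Y., Duchi, J., Hinder, O., Sidford, A. (2020). Lower bounds for finding stationary points I. *Math. Program.*
- Cesani, L., Papini, M., Restelli, M. (2026). Variance-reduced policy gradient is nearly minimax-optimal. arXiv:2610.13692.
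- Ding, Y., Zhang, J., Lavaei, J. (2022). On the global optimum convergence of momentum-based policy gradient. *AISTATS*.
- Du, S., Hu, W., Lee, J. (2018). Algorithmic regularization in learning deep homogeneous models. *NeurIPS*.
- Fang, C., Lin, Z., Zhang, T. (2019). Sharp analysis for nonconvex SGD escaping from saddle points. *COLT*.
- Fatkhullin, I., Etesami, J., He, N., Kiyavash, N. (2022). Sharp analysis of stochastic optimization under global Kurdyka–Łojasiewicz inequality. *NeurIPS*.
- Fatkhullin, I., Barakat, A., Kireeva, A., He, N. (2023). Stochastic policy gradient methods: improved sample complexity for Fisher-non-degenerate policies. *ICML*.
- Fefferman, C., Phong, D. H. (1978). On positivity of pseudo-differential operators. *PNAS*.
- Hajek, B. (1982). Hitting-time and occupation-time bounds implied by drift analysis with applications. *Adv. Appl. Probab.*
- Li, Z., Wang, T., Arora, S. (2022). What happens after SGD reaches zero loss? *ICLR*.
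- Masiha, S., Salehkaleybar, S., He, N., Kiyavash, N., Thiran, P. (2022). Stochastic second-order methods improve best-known sample complexity of SGD for gradient-dominated functions. *NeurIPS*.
- Mondal, W. U., Aggarwal, V. (2024). Improved sample complexity analysis of natural policy gradient algorithm with general parameterization for infinite horizon discounted reward Markov decision processes. *AISTATS*.
- Naskar, A., Saxena, N., Ganesh, S., Mondal, W. U., Aggarwal, V. (2026). Beyond uniform Fisher non-degeneracy: exploratory compatible regression for policy optimization. arXiv:2612.38297.
- Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.*
- Williams, R. J. (1992). Simple statistical gradient-following algorithms for connectionist reinforcement learning. *Mach. Learn.*
- Yuan, R., Gower, R., Lazaric, A. (2022). A general sample complexity analysis of vanilla policy gradient. *AISTATS*.

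# Appendix

## A Proof Sketch of the Main Results

This section is informal. Complete proofs follow.

**Step 1. A small gap limits the cubic term.** At a point where $f\approx\varepsilon$, nonnegativity of $f$ bounds the third derivative along flat directions by $\varepsilon^{1/4}$. A quadratic model therefore predicts the gradient to accuracy $\varepsilon$ up to distance $\varepsilon^{3/8}$.

**Step 2. Balance descent against noise.** Crossing that distance gains $\varepsilon^{11/8}$, while noise costs about $\alpha$ on a quadratic. So $\alpha\approx\varepsilon^{11/8}$ is admissible, and $T\approx1/(\alpha\varepsilon)=\varepsilon^{-19/8}$.

**Step 3. Larger steps can be trapped.** Noise in a stiff coordinate adds a multiple of the logarithm of its curvature to the potential felt by the other coordinates. We exhibit a cubic without critical points for which the modified potential has a strict local minimum. After rescaling, it holds steps of size $h^{11}$ at gap $h^8$.

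**Step 4. Chain the traps.** We use one trap for each scale of the step-size. An occupied trap locks all later traps, together with a final coordinate of slope $\varepsilon$. That coordinate cannot move until $\alpha_t\lesssim\varepsilon^{11/8}$.

## B Notation and Useful Lemma

The letters $c,C$ denote positive absolute constants that may change from line to line. We write $\mathcal F_t$ for the history before the $t$-th sample. Auxiliary symbols are local to each appendix. We use two published facts.

- (Banach, 1938) A symmetric trilinear form $\mathcal T$ on a Hilbert space has norm $\sup_{\|u\|=1}|\mathcal T[u,u,u]|$.
- (Pinelis, 1994) Martingale differences in a Hilbert space with $\|X_i\|\le b_i$ satisfy $\mathbb P(\|\sum X_i\|\ge x)\le2\exp(-x^2/(2\sum b_i^2))$.

The next lemma is a drift bound in the style of Hajek (1982).

**Lemma 4.** *Let $(Z_t)$ and $(m_t)$ be adapted, let $t'\le t''\le T$ be stopping times, and let $r,\beta>0$. Suppose that, for $t'\le t<t''$,*
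$$Z_{t+1}\le2r\ \text{ if }Z_t<r,\qquad\mathbb E[e^{\beta(Z_{t+1}-Z_t)}|\mathcal F_t]\le e^{\beta m_t}\ \text{ if }Z_t\ge r.$$
*With probability at least $1-Te^{-\beta r}$, all $t\in[t',t'']$ satisfy*
$$Z_t\le r+\max\Big\{Z_{t'}+\sum_{t'\le j<t}m_j,\ \ 2r+\sum_{t'\le j<t}(m_j)_+\Big\}.$$

*Proof.* Let $X_j=(Z_{j+1}-Z_j-m_j)\mathbf 1\{t'\le j<t'',\,Z_j\ge r\}$. For each $s<T$, the process $\exp(\beta\sum_{s\le j<t}X_j)$ is a supermartingale. By Ville's inequality and a union bound, all these sums are at most $r$ with the stated probability.

Given $t$, take the least $s\in[t',t]$ such that $Z_j\ge r$ for $s\le j<t$. Then $Z_t\le Z_s+\sum_{s\le j<t}m_j+r$. Either $s=t'$ or $Z_s\le2r$. ∎

## C Proof of Theorem 1

For an expansion at $0$, let $B=\nabla^2f(0)$. Let $\Pi$ project onto its positive eigenspace, and put $\Pi^\perp=I-\Pi$ and $B_+=\Pi B$. Define
$$q(u)=\langle\nabla f(0),u\rangle+\tfrac12\langle u,Bu\rangle,\qquad R=f-f(0)-q.$$
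For $\rho\ge1$, let $W=I+B_+/\rho$ and $\|u\|_W=\|W^{1/2}u\|$.

**Lemma 5.** *Suppose that $f\ge0$, $f(0)\ge1$ and $m:=\min\{L_2,L_3^{3/4}f(0)^{1/4}\}\le1$. For some $\rho\ge1$,*
$$\|W^{-1/2}\nabla R(u)\|\le C\sqrt m\quad\text{whenever }\|u\|_W\le20 .$$

*Proof.* If $m=L_2$, take $\rho=1$ and use $\|\nabla R(u)\|\le L_2\|u\|^2/2$.

Otherwise, take $\rho=\max\{1,\sqrt{L_3f(0)}\}$ and let $\mathcal T=D^3f(0)$. If $\|u\|_W=1$, then $\|u\|\le1$ and $\langle u,Bu\rangle\le\rho$. Taylor's formula gives
$$0\le2f(su)+f(-2su)\le3f(0)+3\rho s^2-\mathcal T[u,u,u]s^3+\tfrac34L_3s^4 .$$
Choosing $s=\pm\sqrt{\rho/L_3}$ yields $|\mathcal T[u,u,u]|\le7\sqrt{L_3\rho}$. Banach's theorem for the norm $\|\cdot\|_W$ now gives, for all $u$,
$$\|W^{-1/2}\nabla R(u)\|\le\tfrac72\sqrt{L_3\rho}\,\|u\|_W^2+\tfrac16L_3\|u\|^3 .$$
Finally, $L_3\le m^{4/3}$ and $\sqrt{L_3\rho}=\max\{\sqrt{L_3},m\}\le\sqrt m$. ∎

The next lemma shows that a short run decreases $f$ by a fixed amount.

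**Lemma 6.** *There is an absolute $c_0>0$ with the following property. Let $x_{t+1}=x_t-\alpha\hat g_t$ with $\|\hat g_t\|\le\sigma$. Let $0<G\le\sigma$ and $0<D\le f(x_0)$. Put $K=\lceil24D/(\alpha G^2)\rceil$, and let $0<a\le c_0/\log(eK/\delta)$. Assume that $\|\mathbb E[\hat g_t|\mathcal F_t]-\nabla f(x_t)\|\le aG$ and*
$$\alpha L_1\le1,\qquad\alpha\sigma^2\le a^2D,\qquad\min\{L_2,L_3^{3/4}f(x_0)^{1/4}\}D^2\le c_0a^2G^3 .$$
*Assume also that $\|\nabla f(x)\|\ge G$ whenever $|f(x)-f(x_0)|\le2D$. Then, with probability at least $1-\delta$, $f(x_t)$ falls to $f(x_0)-D/2$ or below within $K$ steps, without first exceeding $f(x_0)+D$.*

*Proof.* Replacing $f$ by $f(x_0+Du/G)/D$, we may assume $x_0=0$ and $D=G=1$. Then $\alpha\le\alpha\sigma^2\le a^2$, so $24\le\alpha K\le25$. By Lemma 5,
$$\|W^{-1/2}\nabla R(u)\|\le a\quad\text{and}\quad|R(u)|\le20a\qquad\text{if }\|u\|_W\le20.\tag{2}$$
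Put $\zeta=a\log(eK/\delta)\le c_0$.

**Decomposition.** Write $\hat g_t=\nabla q(x_t)+e_t+\xi_t$, where $\xi_t=\hat g_t-\mathbb E[\hat g_t|\mathcal F_t]$. We have $\|\xi_t\|\le2\sigma$. If $\|x_t\|_W\le20$, we also have $\|W^{-1/2}e_t\|\le2a$ and hence $\|\Pi^\perp e_t\|\le2a$.

With $A=I-\alpha B_+$, define
$$z_t=-\alpha\sum_{s<t}A^{t-1-s}\Pi(e_s+\xi_s),\quad y_t=x_t-z_t,\quad u_t=\nabla q(y_t),\quad S_t=\alpha\sum_{s<t}\|u_s\|^2 .$$
Then
$$y_{t+1}=y_t-\alpha u_t-\alpha\Pi^\perp(e_t+\xi_t).\tag{3}$$
Thus $\Pi y_t$ performs exact gradient descent on the convex part of $q$.

**Noise bounds.** Since $\alpha L_1\le1$, we have $\|B_+^{1/2}A^k\|^2\le\|B_+A^k\|\le1/(\alpha(k+1))$. With probability at least $1-\delta$, all $t\le K$ satisfy
$$\Big\|\alpha\sum_{s<t}A^{t-1-s}\xi_s\Big\|\le C\zeta\sqrt{\alpha t},\qquad\Big\|\alpha\sum_{s<t}B_+^{1/2}A^{t-1-s}\xi_s\Big\|\le C\zeta,$$
$$-\alpha\sum_{s<t}\langle u_s,\Pi^\perp\xi_s\rangle\le\frac{S_t}8+C\zeta .$$
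The first two bounds follow from Pinelis's inequality. The third follows from Hoeffding's exponential supermartingale with parameter $1/(16\alpha\sigma^2)$. We work on this event.

**Estimates inside the ellipsoid.** Let $t\le K$, and suppose that $\|x_s\|_W\le20$ for all $s<t$. Since $W^{1/2}\preceq I+B_+^{1/2}$,
$$\alpha\sum_{k<t}\|A^kW^{1/2}\|\le C\sqrt{\alpha t},\qquad\alpha\sum_{k<t}\|B_+^{1/2}A^kW^{1/2}\|\le C\log(eK).$$
Consequently,
$$\|z_t\|\le C\zeta\sqrt{\alpha t},\qquad\|B_+^{1/2}z_t\|\le C\zeta.\tag{4}$$

By (3) and $B\preceq B_+$,
$$q(y_{s+1})-q(y_s)\le-\tfrac\alpha2\|u_s\|^2-\alpha\langle u_s,\Pi^\perp(e_s+\xi_s)\rangle .$$
Summing and using $|\langle u_s,\Pi^\perp e_s\rangle|\le\|u_s\|^2/8+8a^2$ gives
$$q(y_t)\le-S_t/4+C\zeta.\tag{5}$$

Equation (3) also gives $\|y_t\|\le5\sqrt{S_t}+C\zeta$. Along an eigenvector with eigenvalue $\lambda>0$, put $p=1-\alpha\lambda\in[0,1)$. The corresponding coordinates satisfy
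$$\lambda y_t^2=\frac{u_0^2(1-p^t)^2}\lambda\le\frac{2u_0^2(1-p^{2t})}{\lambda(1+p)}=2\alpha\sum_{s<t}u_s^2 .$$
Hence
$$\|y_t\|_W\le(5+\sqrt2)\sqrt{S_t}+C\zeta.\tag{6}$$

The sequence $\|\Pi u_s\|$ is non-increasing, so $\alpha t\|\Pi u_t\|^2\le S_t$. By (4) and (5),
$$q(x_t)=q(y_t)+\langle\Pi u_t,z_t\rangle+\tfrac12\|B_+^{1/2}z_t\|^2\le q(y_t)+C\zeta\sqrt{S_t}+C\zeta\le\tfrac34q(y_t)+C\zeta.\tag{7}$$

**Descent.** Let $t_*$ be the first time at which $q(y_t)\le-1$. For $t<t_*$ with $t\le K$, induction using (4)–(6) gives
$$S_t\le5,\qquad\|y_t\|_W\le15,\qquad\|x_t\|_W\le16 .$$
A single step has $W$-norm at most $\alpha\sigma\sqrt{1+L_1}\le2a$. Therefore (2) and (7) also hold at $t_*$ if $t_*\le K$. In that case $f(x_t)-f(0)\le\frac34q(y_t)+C\zeta$ for all $t\le t_*$. Together with (5), this proves the claim for small $c_0$.

**The case $t_*>K$ is impossible.** In that case $S_K\le5$, so $\|u_t\|\le1/2$ for some $t<K$. By (2) and $W\preceq I+B_+$, the continuous map
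$$w\mapsto-(I+B_+)^{-1}\Pi\nabla R(y_t+w)$$
sends $\{w=\Pi w:\|(I+B_+)^{1/2}w\|\le a\}$ into itself. At a fixed point, which exists by Brouwer's theorem,
$$\nabla f(y_t+w)=u_t-w+\Pi^\perp\nabla R(y_t+w).$$
This vector has norm at most $1/2+2a<1$. Moreover, $f(y_t+w)-f(0)=q(y_t)+O(a)\in[-2,2]$. This contradicts the assumed lower bound on the gradient. ∎

**End of the proof of Theorem 1.** Divide time into phases. Suppose a phase starts at $\theta_t$, and let $s=f(\theta_t)-b$.

- If $s<\varepsilon/2$, the phase is a single step. By (1), it increases $f$ by at most $\alpha\sigma^2\le D$.
- If $s\ge\varepsilon/2$, the phase lasts until $f$ has dropped by $D/2$.

To a phase of the second kind, apply Lemma 6 with $G=\kappa s/2$, failure probability $\delta/T$ and $a=c_0/(2\iota)$. Its hypotheses hold for small $c$, as long as the earlier phases succeeded. First, $D\le\varepsilon/8$, so all levels within $2D$ of $f(\theta_t)$ lie in $[b+s/2,\Delta]$. There Assumption 2 gives $\sigma\ge\|\nabla f\|\ge G$. Second, $K\le100D/(\alpha\kappa^2s^2)\le T$. Third, $b+s\le(2s/\varepsilon)(b+\varepsilon)$ implies
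$$\frac{\min\{L_2,L_3^{3/4}(b+s)^{1/4}\}D^2}{G^3}\le\frac{64MD^2}{(\kappa\varepsilon)^3}\le\frac{64c^2}{\iota^2}.$$
The conditions on $\alpha$ and on the bias hold by the choice of $\alpha$ and $H$.

With probability at least $1-\delta$, every phase that starts before time $T$ succeeds. Until a phase starts with $s<\varepsilon/2$, the starting values $s_j$ decrease by at least $D/2$ each time. This takes at most
$$\frac{100D}{\alpha\kappa^2}\sum_js_j^{-2}\le\frac{100D}{\alpha\kappa^2}\Big(\frac4{\varepsilon^2}+\frac4{D\varepsilon}\Big)<T$$
steps. From then until time $T$, we have $f-b\le\varepsilon/2+2D\le\varepsilon$. ∎

## D Proof of Theorem 2

### D.1 A single trap

For $z=(X,y,v)\in\mathbb R^3$, put $\varrho^2=X^2+y^2$ and $U=yX^2/2-y^3/3$. Define
$$P(z)=\tfrac12(5+y)X^2+P_0(y,v),\qquad P_0(y,v)=\tfrac13v^3+2v^2-yv-31y+5y^2-\tfrac13y^3,$$
$$Q(z)=\varrho^4+v^2\varrho^2+\tfrac1{20}v^4-vU .$$
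Since $|U|\le\varrho^3/3$, the quartic form $Q$ is positive definite. Let
$$F_h(z)=h^3P(z/h)+Q(z)+\text{const},$$
with the constant chosen so that $\min F_h=0$. This is a quartic polynomial whose coefficients are bounded for $h\in[0,1]$. In particular,
$$c\|z\|^4-C\le F_h(z)\le\langle z,\nabla F_h(z)\rangle+C,\qquad\|\nabla F_h(z)\|\le C(h^2+\|z\|^2+\|z\|^3).\tag{8}$$

**Lemma 7.** *For small $h>0$, $F_h$ has a unique minimizer $z_h$. Its last coordinate $v_h$ lies in $[-6,-4]$. For all $z$ and all $a\ge0$:*

*(a) $\|\nabla F_h(z)\|+a|v-v_h|\le C\|\nabla F_h(z)+a(v-v_h)e_3\|$.*

*(b) $\|\nabla F_h(z)\|\ge c|v-v_h|$ if $|v-v_h|\le1$, and $\|\nabla F_h(z)\|\ge ch^2$ otherwise.*

*(c) $h^2F_h(z)\le C\|\nabla F_h(z)\|$ if $\|z\|\le h^{-2}$.*

*Proof.* **The limit $h=0$.** Up to a constant,
$$F_0=(1-v)U+\varrho^4+v^2\varrho^2+v^3/3+v^4/20.$$
Suppose that $\partial_XF_0=\partial_yF_0=0$. If $\varrho=0$, then $\partial_vF_0=v^2(v+5)/5$.

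If $\varrho>0$, Euler's identity in $(X,y)$ gives $-3(1-v)U=4\varrho^4+2v^2\varrho^2\ge5|v|\varrho^3$. Hence $|1-v|\ge5|v|$. It follows that $|v|\le1/4$ and $-U\ge16\varrho^4/15$. Therefore
$$\partial_vF_0\ge\tfrac{16}{15}\varrho^4+2v\varrho^2+\tfrac{19}{20}v^2>0 .$$

So whenever $\partial_XF_0=\partial_yF_0=0$, we have $(v+5)\partial_vF_0>0$, except at $0$ and at $z_0=(0,0,-5)$. The point $z_0$ is the unique minimizer, and its Hessian is $\mathrm{diag}(50,50,5)$. For small $h$, the minimizer $z_h$ is therefore unique and tends to $z_0$.

**The cubic $P$.** Suppose that $P_v=v^2+4v-y\le0$ and $P_X=(5+y)X=0$. Then $y\ge-4$, so $X=0$ and
$$P_y=-(v+6)-(y-5)^2 .$$
This is negative for $v>-6$. It is also negative for $v\le-6$, since then $y-5\ge(v+5)(v-1)>|v|$.

Thus $|P_X|+|P_y|+(P_v)_+$ never vanishes. The same expression for the leading form $U+v^3/3$ vanishes only at $0$. Hence
$$|P_X|+|P_y|+(P_v)_+\ge c(1+\|z\|^2).\tag{9}$$

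**Combining the two.** Let
$$\mathcal G=|\partial_XF_h|+|\partial_yF_h|+\big(\operatorname{sgn}(v-v_h)\,\partial_vF_h\big)_+ .$$
Note that $\langle z-z_h,\nabla F_h\rangle\le\|z-z_h\|\,\mathcal G$. The following bounds hold uniformly for small $h$.

- In a fixed small ball around $0$, (9) gives $\mathcal G\ge c(h^2+\|z\|^2)$.
- In a fixed small ball around $z_0$, strong convexity gives $\mathcal G\ge c\|z-z_h\|$.
- Outside a fixed large ball, positivity of $Q$ gives $\mathcal G\ge c\|z\|^3$.
- On the remaining compact set, the analysis of $F_0$ gives $\mathcal G\ge c$.

These bounds imply (b), (c) and $\|\nabla F_h\|\le C\mathcal G$. Finally, $\mathcal G\le\sqrt3\,\|\nabla F_h+a(v-v_h)e_3\|$ for $a\ge0$. Together with the triangle inequality, this gives (a). ∎

### D.2 The cascade

Set
$$\lambda=n^{-13},\qquad h_k=n^{-6}(1-1/n)^{k-1},\qquad\bar\alpha_k=1240\,\lambda h_k^{11},\qquad\tilde\varepsilon=\varepsilon/\bar\alpha_1 .$$
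We construct an instance for accuracy $\tilde\varepsilon$ and step-sizes at most $\bar\alpha_1$, and rescale it at the end.

Let $K$ be the last index with $\lambda h_K^8\ge\tilde\varepsilon$. Then $\lambda h_K^8\le2\tilde\varepsilon$ and $K=O(n\log(1/\varepsilon))=o(n^2)$. Let $d=3K+1$, and split $\theta$ into blocks $\theta^1,\dots,\theta^K\in\mathbb R^3$ and a last coordinate $\theta_d$.

Put $u_i=u(\theta_i)$, where $u(x)=2\tanh(x/2)$. Write $u^k$ for block $k$ of this vector and $u^{>k}$ for all later coordinates, including $u_d$. With $N=\mathrm{diag}(n,1,1)$, define
$$f_k=\lambda h_k^8\,F_{h_k}(Nu^k/h_k^2),\qquad s_k=u_3^k-h_k^2v_{h_k},\qquad f_{K+1}=\frac\lambda{1+e^{\theta_d+\theta^\circ}} .$$
The shift $\theta^\circ$ is chosen so that $f_{K+1}=4\tilde\varepsilon$ at $\theta_d=0$. Our gap function is
$$f(\theta)=\sum_{k=1}^K\big(f_k+\lambda s_k^2\|u^{>k}\|^2\big)+f_{K+1}.\tag{10}$$
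Its infimum is $0$: put every block at its minimizer and let $\theta_d\to\infty$. We call $\Lambda_k=\lambda\sum_{i<k}s_i^2$ the lock on block $k$. It never exceeds $n^{-11}$.

**Lemma 8.** *If $f(\theta)\le2f(0)$, then $f(\theta)\le n^2\|\nabla f(\theta)\|$.*

*Proof.* Let $\Gamma=\|\nabla f(\theta)\|$. Since $f(0)\le CK\lambda h_1^8$, (8) gives $\|Nu^k\|\le n^{-11}$ for all $k$. Thus $u'\ge1/2$ on block coordinates. Also $f_{K+1}\le\lambda/2$, so $f_{K+1}\le2|f_{K+1}'|$.

Let
$$G_k=\lambda h_k^6\|\nabla F_{h_k}(Nu^k/h_k^2)\|+\lambda|s_k|\,\|u^{>k}\|^2 .$$
We have
$$\nabla_{u^k}f=\nabla_{u^k}f_k+2\lambda s_k\|u^{>k}\|^2e_3+2\Lambda_ku^k.\tag{11}$$
Parts (a) and (c) of Lemma 7 therefore give
$$G_k\le C_1(\Gamma+\Lambda_k\|u^k\|),\qquad f_k+\lambda s_k^2\|u^{>k}\|^2\le CG_k,\tag{12}$$
where $C_1$ is an absolute constant.

Let $k$ be the first index with $|s_k|\ge h_k^2/n^3$, or $k=K+1$ if there is none. For $i<k$, Lemma 7(b) gives $G_i\ge c\lambda|s_i|(h_i^4+\|u^{>i}\|^2)$. Hence
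$$\lambda s_i^2\|u^{>i}\|\le n^{-3}\lambda|s_i|h_i^2\|u^{>i}\|\le Cn^{-3}G_i .$$
Since $K\le n^2$, induction using (12) shows that $\Lambda_j\|u^{>j-1}\|\le\Gamma$ for $j\le k$, and that $G_j\le2C_1\Gamma$ for $j\le\min\{k,K\}$. Each of the corresponding summands of (10) is thus at most $C\Gamma$.

If $k=K+1$, then also $|f_{K+1}'|\le\Gamma+2\Lambda_{K+1}|u_d|\le3\Gamma$. Hence $f\le CK\Gamma$.

Suppose instead that $k\le K$. Lemma 7(b) and the choice of $k$ give
$$\lambda h_k^8\le C\Gamma,\qquad\lambda h_k^4\|u^{>k}\|^2\le C\Gamma .$$
For $k<j\le K$, take the inner product of (11) for block $j$ with $u^j$. Drop the nonnegative lock term, and use (8) and $2s_ju_3^j\ge s_j^2-36h_j^4$. This gives
$$f_j+\lambda s_j^2\|u^{>j}\|^2\le\Gamma+C\lambda h_j^8+36\lambda h_j^4\|u^{>j}\|^2\le C\Gamma .$$
If $\theta_d\ge0$, then $f_{K+1}\le4\tilde\varepsilon\le4\lambda h_k^8\le C\Gamma$. If $\theta_d<0$, both $f_{K+1}$ and the lock terms are non-increasing in $\theta_d$, so $f_{K+1}\le2\Gamma$. In all cases $f\le CK\Gamma\le n^2\Gamma$. ∎

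### D.3 Realization as an MDP

Recall that
$$u(x)=4\int_0^\infty\frac{\sin(tx)}{\sinh(\pi t)}\,dt,\qquad\mathbb E\sin(t(x+Z))=e^{-t}\sin(tx)$$
for a standard Cauchy variable $Z$. Define
$$\psi(a)=4\int_0^\infty\frac{e^t\sin(ta)}{\sinh(\pi t)}\,dt .$$
The function $\psi-u$ is bounded, because $(e^t-1)/\sinh(\pi t)$ is integrable. So $\psi$ is bounded. Fubini's theorem applies because $\mathbb E\log(2+|Z|)<\infty$, and it gives $\mathbb E\psi(x+Z)=u(x)$.

With $u_0=1$, write
$$f-f_{K+1}=\sum p_{i_1i_2i_3i_4}u_{i_1}u_{i_2}u_{i_3}u_{i_4},$$
where the indices range over $\{0,\dots,d\}$. The coefficients are $O(\lambda n^4)$. Let $e_0=0$, and let $\mathbf 1_x$ be the sum of the first basis vectors of the $K$ blocks. An episode proceeds as follows.

- **Step 0.** The state holds a fair sign $\varsigma$. The feature is $\mathbf 1_x/n$ and the reward is $n\varsigma$.
- **Step 1.** The feature is $e_d$ and the reward is $-\lambda(1-\psi(a+\theta^\circ)/2)$. The next state records independent uniform indices $i_1,\dots,i_4\in\{0,\dots,d\}$.
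- **Step $j+1$, for $j=1,\dots,4$.** The feature is $e_{i_j}$ and the reward is $0$. The next state also records a variable $\omega_j$. If $i_j=0$, then $\omega_j=1$. Otherwise $\omega_j=\pm\|\psi\|_\infty$, with conditional mean $\psi(a)$.
- **Step 6.** The feature is $0$ and the reward is $-64(d+1)^4p_{i_1i_2i_3i_4}\omega_1\omega_2\omega_3\omega_4$. The chain is then absorbed, with zero feature and zero reward.

With $\gamma=1/2$, we get $J=-f$ and $J^*=0$. Step 2 alone contributes $I/(16(d+1))$ to the Fisher matrix.

All rewards after step 0 are $O(1/n)$. Therefore Vanilla-PG takes the form
$$\theta_{t+1}=\theta_t-\alpha_t\nabla f(\theta_t)+\alpha_t(\chi_t\mathbf 1_x+\xi_t).\tag{13}$$
Here $\chi_t=2\varsigma Z/(1+Z^2)$ comes from step 0. Given $\mathcal F_t$, both noise terms are centered, and
$$|\chi_t|\le1,\qquad\mathbb E[\chi_t^2|\mathcal F_t]=1/2,\qquad\|\xi_t\|\le C/n .$$

### D.4 A Lyapunov function for the trap

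For $w=(x,y,v)$ near $0$, define
$$Y=\sqrt{(5+y)^2-x^2/2}-5,\qquad V(Y,v)=P_0(Y,v)+155\log(1+Y/5),\qquad\Psi(w)=V(Y,v)+x^4 .$$
None of these functions depends on $n$. Put $P_n(w)=P(Nw)$.

**Lemma 9.** *There is an absolute $\varrho_0\in(0,1)$ such that, for $\|w\|\le\varrho_0$:*

*(a) $\Psi(w)>0$ if $w\ne0$. Moreover, $\langle w,\nabla\Psi\rangle\ge c\Psi$, $\sum_i|w_i\partial_i\Psi|\le C\Psi$ and $|\partial_x\Psi|\le C|x|$.*

*(b) $-\langle\nabla P_n,\nabla\Psi\rangle+310\,\partial_x^2\Psi\le-c\Psi-n^2x^4+Cx^2$.*

*Proof.* The function $V$ and its gradient vanish at $0$. Its Hessian there is $\begin{pmatrix}3.8&-1\\-1&4\end{pmatrix}$, which is positive definite. So $\Psi$ is comparable to $m^2:=Y^2+v^2+x^4$, and $\|\nabla V\|^2\ge cV$.

We have $x\partial_xY=-x^2/10+O(m^2)$ and $y\partial_yY=Y+x^2/20+O(m^2)$. Hence
$$\langle w,\nabla\Psi\rangle=3.8Y^2-2Yv+4v^2+4x^4-\tfrac1{20}(3.8Y-v)x^2+O(m^3)\ge m^2$$
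near $0$. The other bounds in (a) follow from the same expansions.

For (b), use $\nabla P_n=(n^2(5+y)x,\ n^2x^2/2+\partial_yP_0,\ \partial_vP_0)$. The terms containing $n^2$ cancel in
$$\langle\nabla P_n,\nabla Y\rangle=\frac{5+y}{5+Y}\,\partial_yP_0(y,v).$$
Also $y=Y+O(x^2)$ and $310\,\partial_x^2\Psi=-155\,\partial_YV/(5+Y)+O(x^2)$. The left side of (b) therefore equals
$$-\|\nabla V\|^2-4n^2(5+y)x^4+O(x^2),$$
which proves the claim. ∎

### D.5 The iterates follow the cascade

Fix adapted non-increasing step-sizes $\alpha_t\le\bar\alpha_1$, and let $T=\lfloor1/(20\tilde\varepsilon\bar\alpha_K)\rfloor\le\varepsilon^{-3}$.

Set $t_0=0$. Let $t_k'$ be the first $t\ge t_{k-1}$ with $\alpha_t\le\bar\alpha_{k+1}$. Let $t_k$ be the first $t$ with
$$\sum_{t_k'\le j<t}\alpha_j\ge\frac8{\lambda h_k^4}.$$
These are stopping times, possibly infinite. During $[t_{k-1},t_k)$ we have $\alpha_t\le\bar\alpha_k$. During $[t_{k-1},t_k')$ we also have $\alpha_t\ge(1-C/n)\bar\alpha_k$. Put $r_k=h_k^3/n^2$.

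**Lemma 10.** *Suppose that $t_{k-1}\le T$, and that at this time every coordinate of $\theta$ from block $k$ onward has absolute value at most $4r_k$. Then, except with conditional probability $e^{-c\sqrt n}$, every coordinate after block $k$ stays at most $5r_k$ in absolute value until $\min\{t_k,T\}$. If $t_k\le T$, these coordinates are at most $3r_k\le4r_{k+1}$ at time $t_k$.*

*Proof.* Write $h=h_k$ and $w_t=\theta_t^k/h^3$. Stop at the earliest of $t_k$, $T$, and the first time that $\|w_t\|\ge\varrho_0/2$ or a later coordinate exceeds $6r_k$ in absolute value. All one-step estimates below concern steps before this time.

**Later coordinates.** For $k<j\le K$, (8) gives
$$\|\nabla f_j\|\le Cn\lambda(h_j^8+h_j^2h^6+h^9)\le Cn\lambda h^8 .$$
We also have $|f_{K+1}'|\le C\tilde\varepsilon\le C\lambda h^8$. For $k\le j\le K$,
$$\lambda|s_j|\,\|u^{>j}\|^2\le C\lambda h^2\,d\,r_k^2\le C\lambda h^8/n^2.\tag{14}$$
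So all forces on a later coordinate $\theta_i$, other than its lock, total at most $Cn\lambda h^8$.

Since $|s_k|\ge3h^2$, the lock pulls $\theta_i$ toward $0$ with force at least $\lambda h^4|\theta_i|$. It does not overshoot $0$, because every lock is at most $n^{-11}$. When $|\theta_i|\ge r_k$, this force is at least $\lambda h^4r_k\ge n^4\lambda h^8$. The net restoring force is then at least $\lambda h^4r_k/2$. The noise increment is at most $2\alpha_t$ in absolute value, and $3\alpha_t\le r_k$.

By Hoeffding's lemma, Lemma 4 applies to $Z=\pm\theta_i$ with
$$r=r_k,\qquad m_t=-\tfrac14\alpha_t\lambda h^4r_k,\qquad\beta=\frac{\lambda h^4r_k}{8\bar\alpha_k}.$$
Here $\beta r_k=c/(n^4h)\ge cn^2$. We obtain $|\theta_i|\le5r_k$ up to and including the stopping time. If that time is $t_k$, then $\sum m_t\le-2r_k$ and so $|\theta_i|\le3r_k$.

**Block $k$.** Put $\nu_t=\alpha_t\lambda h^5\le n^{-100}$ and $c_t=1240\,\alpha_t/\bar\alpha_k$. Let $w_t'$ be $w_t$ after applying only the lock term $2\Lambda_ku^k$ of (11) in the gradient step.

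The lock multiplies coordinate $i$ by $1-a_i$, where $0\le a_i\le n^{-10}$. The three numbers $a_i$ agree up to a factor $1+O(h^6)$. By Lemma 9(a), $\Psi$ is non-increasing along the segment from $w_t$ to $w_t'$. Thus
$$\Psi(w_t')\le\Psi(w_t),\tag{15}$$
wherever the earlier blocks happen to be.

Up to a constant, $f_k=\lambda h^{11}(P+hQ)(Nu^k/h^3)$. By (13) and (14),
$$w_{t+1}=w_t'-\nu_t\big(\nabla P_n(w_t')+O(1/n)\big)+\sqrt{c_t\nu_t}\,(\chi_te_1+\xi_t^k).$$
Let $\Delta_t=\Psi(w_{t+1})-\Psi(w_t')$, and let $x$ be the first coordinate of $w_t'$. Taylor's formula gives $|\Delta_t|\le C\sqrt{\nu_t}\,(|x|+1/n)$ and
$$\mathbb E[\Delta_t|\mathcal F_t]=\nu_t\Big(-\langle\nabla P_n,\nabla\Psi\rangle+\frac{c_t}4\partial_x^2\Psi+O(1/n)\Big),$$
with the derivatives evaluated at $w_t'$.

Take $\beta=\sqrt n$. Before $t_k'$ we have $c_t/4=310+O(1/n)$. Also $C\beta x^2\le n^2x^4+O(1/n)$. Hoeffding's lemma and Lemma 9(b) therefore give
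$$\log\mathbb E[e^{\beta\Delta_t}|\mathcal F_t]\le\beta\nu_t\big(-c\Psi(w_t')+C/n+C\,\mathbf 1\{t\ge t_k'\}\big).\tag{16}$$

Choose an absolute $r>0$ such that $\Psi>4r$ on $\{\varrho_0/2\le\|w\|\le\varrho_0\}$. We apply Lemma 4 with $Z_t=\Psi(w_t)$ and $m_t=C\nu_t\mathbf 1\{t\ge t_k'\}$. Its hypotheses hold in each of three cases.

- If $Z_t<r$, then (15) gives $Z_{t+1}\le2r$.
- If $Z_t\ge r$ and $\Psi(w_t')<r/2$, then $Z_{t+1}\le r\le Z_t$.
- Otherwise, (15) and (16) give the exponential bound.

Initially $Z=o(1)$. The sum of $\nu_t$ over $t_k'\le t<t_k$ is at most $9h$. Therefore $Z_t\le4r$ up to and including the stopping time. One step cannot cross the shell $\{\varrho_0/2\le\|w\|\le\varrho_0\}$, so $\|w_t\|<\varrho_0/2$ throughout.

Both exit conditions are now excluded. The total failure probability is at most $(2d+1)Te^{-c\sqrt n}$. This has the claimed form, since $\sqrt n\ge\log^{3/2}(1/\varepsilon)$. ∎

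**End of the proof of Theorem 2.** Start from $\theta_0=0$ and apply Lemma 10 for $k=1,\dots,K$. This gives $|\theta_d|\le1/2$ until $\min\{t_K,T\}$.

After $t_K$ we have $\alpha_t\le\bar\alpha_K$. When $\theta_d\ge0$, the lock pushes $\theta_d$ down and $|f_{K+1}'|\le4\tilde\varepsilon$. The noise increment is at most $\alpha_t$, and $n\alpha_t\le\tilde\varepsilon$. So Lemma 4 applies to $Z=\theta_d$ with $r=1/4$, $\beta=n$ and $m_t=5\tilde\varepsilon\alpha_t$. By the choice of $T$, the sum of these $m_t$ is at most $1/4$.

We conclude that $\theta_d\le1$ for all iterates up to time $T$, with probability at least $1-(K+1)e^{-c\sqrt n}\ge1-\varepsilon$. The same inequality holds on their convex hull, where
$$f\ge f_{K+1}\ge4\tilde\varepsilon/e>\tilde\varepsilon .$$
Since $\lambda h_K^8\le2\tilde\varepsilon$, we have $\bar\alpha_K\le C\lambda^{-3/8}\tilde\varepsilon^{11/8}$. Hence
$$T\ge c\lambda^{3/8}\tilde\varepsilon^{-19/8}\ge\varepsilon^{-19/8}\log^{-C}(1/\varepsilon).$$

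Finally, multiply all rewards by $\bar\alpha_1$, so that $r_{\max}\le1$. Step-sizes at most $1$ on the new MDP produce the same iterates as step-sizes at most $\bar\alpha_1$ on the old one. The accuracy $\tilde\varepsilon$ becomes $\varepsilon$. Lemma 8 is invariant under this scaling, and it gives Assumption 2 with $\Delta=2f(0)\ge f(0)+\varepsilon$. ∎

## E Proof of Proposition 3

Consider two one-step MDPs. The initial state is a fair sign $\varsigma$, the feature is $1$, and the reward for action $x$ is $\varsigma/2\pm2e\varepsilon\sin x$. Then $J^\pm(\theta)=\pm2\varepsilon\sin\theta$ and $f(0)=2\varepsilon$. On $\{f\le3\varepsilon\}$ we have $|f'|\ge f/\sqrt3$, which is Assumption 2.

Run N-PG-IGT on both MDPs with the same signs and Cauchy variables. Wherever the gradient is queried, $|g_t^\pm-\chi_t/2|\le6\varepsilon$, where the $\chi_t$ are i.i.d. as in (13). Hence $|d_t^\pm-\bar d_t|\le6\varepsilon$, where
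$$\bar d_t=\tfrac12\sum_{s\le t}w_{t,s}\chi_s,\qquad w_{t,s}=\eta_s\prod_{s<j\le t}(1-\eta_j).$$
The two runs take the same step whenever $|\bar d_t|>6\varepsilon$. Therefore
$$\mathbb E|\theta_T^+-\theta_T^-|\le\sum_{t<T}\frac{2a}{t+2}\,\mathbb P(|\bar d_t|\le6\varepsilon).\tag{17}$$

The inequality $\eta_s(1-\eta_{s+1})\le\eta_{s+1}$ gives $w_{t,s}\le\eta_t$. For large $t$, the last $\lfloor1/\eta_t\rfloor$ weights are each at least $c\eta_t$, so $\operatorname{Var}\bar d_t\ge c\eta_t$. The Berry–Esseen theorem now gives
$$\mathbb P(|\bar d_t|\le6\varepsilon)\le C(\varepsilon t^{2/5}+t^{-2/5}).$$
For each fixed $t$, this probability also tends to $0$ with $\varepsilon$, because $\bar d_t$ has no atoms.

Split (17) at a large fixed time $t_0$. The sum is at most $o(1)+Ca(t_0^{-2/5}+\varepsilon T^{2/5})$, which is at most $1/3$ for suitable $t_0$ and $c_a$.

If both outputs are $\varepsilon$-optimal, then $\sin\theta_T^+\ge1/2$ and $\sin\theta_T^-\le-1/2$, so $|\theta_T^+-\theta_T^-|\ge1$. By Markov's inequality, this has probability at most $1/3$. Hence one of the two runs fails with probability at least $1/3$. ∎
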